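# The Longest Fixation Time of Evolutionary Games under the Moran Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-dependent selection can postpone fixation for a time exponential in the population size $N$. Here we ask how long this delay can be made by the choice of the game. We consider the well-mixed Moran process with pairwise payoffs in $[0,1]$ and a fixed selection intensity $0<w\le1$. We determine the large-$N$ asymptotics, prefactor included, of the supremum of the mean fixation time over all numbers of strategies, payoff matrices and initial states. It is realized by the two-strategy game that pays 1 for unlike encounters and 0 for like ones. In particular, no pairwise game with nonnegative fitnesses has a mean fixation time above $[1+o(1)]2^N$ updates. We also find the sharp bound over all games with nonnegative fitnesses and any fixed number of players.

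## Introduction

In evolutionary game theory, a strategy that does well when rare is protected from extinction, and the replicator dynamics can sustain coexistence forever [1]. In a finite population without mutation, one strategy eventually fixates [2]. The mean fixation time (MFT) measures how well selection resists this outcome.

For two strategies the MFT is well understood. Antal and Scheuring [3] showed that it is exponential in $N$ for anti-coordination games. Mobilia and Assaf [4,5] computed it, with its prefactor, at non-vanishing selection intensity by a WKB method, and proposed extending the method to $3\times3$ games. For three or more strategies, there are bounds on fixation probabilities [6] and weak-selection expansions of them [7]. Extinction paths have also been computed in particular multidimensional models [8]. However, no general formula for the action is available, and coexistence may take the form of cycles or chaos.

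The results of Ref. [4] suggest an extremal question: *at a given selection intensity, which game delays fixation the longest?* One might expect additional strategies to help, since they can support each other in ways that a pair cannot. The closest extremal results that we know of vary the population structure, under neutral or constant selection [9,10]. For two alleles, Robertson [11] observed that heterozygote advantage retards fixation best when the equilibrium is central. We know of no earlier sharp bound over all games.

In this Letter we show that, for the Moran process with pairwise payoffs in $[0,1]$ and fixed $w$, additional strategies improve neither the exponent nor the prefactor of the longest MFT. The main step bounds the lifetime of every community of three or more strategies, without any knowledge of its attractors. We then treat multiplayer games with unrestricted nonnegative fitnesses.

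## The models

A population of $N$ individuals contains $n_i$ players of strategy $i$, with densities $x_i=n_i/N$. As in Ref. [4], payoffs are averaged over the whole population:

$$
\Pi_i=\sum_j a_{ij}x_j,\qquad f_i=r+w\Pi_i,\qquad r=1-w,\qquad \bar f=\sum_i x_if_i. \tag{1}
$$

In one update of the fitness-dependent Moran process, an individual of type $i$ is born with probability $q_i=x_if_i/\bar f$. Independently, an individual of type $j$ dies with probability $x_j$. The MFT $\tau$ is the mean number of updates until one strategy remains. It equals the unconditional MFT of the master equation in which updates occur at rate one.

We take $0\le a_{ij}\le1$, so the fitness matrix $F_{ij}=r+wa_{ij}$ has entries in $[r,1]$. Multiplying $F$ by a positive constant does not change the process. Thus the case $w=1$ contains *all* nonnegative fitness matrices. In that case we require $\bar f>0$ whenever at least two strategies are present, so that the process is defined.

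The *pure anti-coordination game* (PACG) has two strategies, with $a_{12}=a_{21}=1$ and $a_{11}=a_{22}=0$. Its fitness ratio $f_1/f_2$ at $x_1=x$, and the integral of the logarithm of this ratio, are

$$
g(x)=\frac{1-wx}{r+wx},\qquad I(x)=\int_0^x\ln g(\xi)\,d\xi. \tag{2}
$$

Up to a constant, $-I$ is the action of Ref. [4]. The function $I$ is strictly concave and symmetric about $1/2$, with maximum

$$
\Lambda=I(1/2)=\frac{(1-w)\ln(1-w)-(2-w)\ln(1-w/2)}{w}. \tag{3}
$$

At $w=1$ this is $\ln2$. We shall prove that the longest MFT is asymptotic to

$$
\tau_*=\begin{cases}\sqrt{2\pi N(1-w)(2-w)/w^3}\;e^{N\Lambda},&0<w<1,\\[2pt] 2^N,&w=1.\end{cases} \tag{4}
$$

Throughout, $w$ is fixed and $N\to\infty$. Unless a game is explicitly fixed, error terms are uniform in the payoffs, the number of strategies and the initial state.

## Fixation in two-strategy games

Let $n=n_1$ and $x=n/N$. If one fitness vanishes identically, that strategy never reproduces and $\tau\le N(1+\ln N)$. Otherwise $\gamma=f_1/f_2$ is positive and finite on $(0,1)$. With $\gamma_n=\gamma(n/N)$, the transitions $n\to n\pm1$ have probabilities

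$$
T_n^-=\frac{x(1-x)}{x\gamma_n+1-x},\qquad T_n^+=\gamma_nT_n^-.
$$

By the gambler's ruin formula, the probabilities of going from $n$ to $0$, or to $N$, without another visit to $n$ are $1/L_n$ and $1/R_n$, where

$$
\begin{aligned}
L_n[\gamma]&=\Big(\frac1x+\frac{\gamma_n}{1-x}\Big)\sum_{j=0}^{n-1}\ \prod_{l=j+1}^{n-1}\gamma_l,\\
R_n[\gamma]&=\Big(\frac1{1-x}+\frac1{x\gamma_n}\Big)\sum_{j=n}^{N-1}\ \prod_{l=n+1}^{j}\gamma_l^{-1}.
\end{aligned} \tag{5}
$$

Counting the updates spent in each state gives

$$
\tau=\sum_{n=1}^{N-1}\Pr(n\text{ is visited})\,G_n,\qquad G_n=\Big(\frac1{L_n}+\frac1{R_n}\Big)^{-1}. \tag{6}
$$

*The pure game.* For $\gamma=g$, define

$$
\rho_j=\prod_{l=1}^j\frac1{g(l/N)},\qquad Z=\sum_{j=0}^{N-1}\rho_j,\qquad \mu_n=\frac1{T_n^+\rho_n}.
$$

These three symbols will always refer to the pure game. We have $L_n[g]=\mu_n\sum_{j<n}\rho_j$ and $R_n[g]=\mu_n\sum_{j\ge n}\rho_j$.

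Since $g(1-x)=1/g(x)$, one has $\rho_j=\rho_{N-1-j}$ and $\mu_n=\mu_{N-n}$. The sequence $\rho_j$ decreases up to its midpoint and is at most $g(1/4)^{-j}$ for $j\le N/4$. For fixed $j$ it tends to $r^j$. Hence $Z\to2/w$, and the terms with $\sqrt N<j<N-\sqrt N$ contribute $o(1)$.

Comparing the sum $\sum_l\ln g(l/N)$ with its integral gives $\ln\mu_n=NI(x)+O(\ln N)$. Therefore the sum of $\mu_n$ outside the window $W=\{n:|n-N/2|\le N^{3/5}\}$ is $o(\tau_*)$.

For $w<1$, the Euler–Maclaurin formula gives $\rho_n^{-1}\sim\sqrt{rg(x)}\,e^{NI(x)}$. Thus, uniformly in $W$,

$$
\mu_n\sim4\sqrt r\,\exp\Big[N\Lambda-\frac{2wN}{2-w}\big(x-\tfrac12\big)^2\Big].
$$

For $w=1$, one has exactly $\mu_n=2\binom Nn$. In both cases, summation yields

$$
\frac Z4\sum_{n\in W}\mu_n\sim\tau_*. \tag{7}
$$

In $W$ we have $G_n\sim Z\mu_n/4$. Start the PACG at $n_0=\lfloor N/2\rfloor$. A state $n\ge n_0$ of $W$ is then visited with probability $\sum_{j<n_0}\rho_j/\sum_{j<n}\rho_j=1-o(1)$, and similarly for $n<n_0$. So its MFT is asymptotic to $\tau_*$. For $w<1$ this agrees with the formula of Refs. [4,5]. For $w=1$ the chain is a lazy Ehrenfest urn [12].

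*All other games.* For an arbitrary two-strategy game, the derivative of $f_1/(1-wx)$ has the sign of $F_{11}-rF_{12}\ge0$. The derivative of $f_2/(r+wx)$ has the sign of $rF_{21}-F_{22}\le0$. Consequently,

$$
\kappa(x)=\gamma(x)/g(x)\quad\text{is nondecreasing}. \tag{8}
$$

This is closely related to Birkhoff's contraction principle for positive matrices [13].

Fix $n$ and write $\kappa_n=\kappa(n/N)$. Exchanging the strategies replaces $\kappa(x)$ by $1/\kappa(1-x)$, so in bounding $G_n$ we may assume $\kappa_n\le1$. Equations (5) and (8) give

$$
L_n[\gamma]\le\mu_n\sum_{j<n}\rho_j\,\kappa_n^{\,n-1-j},\qquad R_n[\gamma]\le\mu_n\,\kappa_n^{-(N-n)}\sum_{j\ge n}\rho_j. \tag{9}
$$

In particular $G_n\le Z\mu_n$, so the states outside $W$ contribute $o(\tau_*)$ to Eq. (6).

For $n\in W$, put $u=\kappa_n^{N/2}\in(0,1]$. Both $\kappa_n^{N-n}$ and, for $j\le\sqrt N$, $\kappa_n^{n-1-j}$ have the form $u^{1+o(1)}$. This equals $u+o(1)$ uniformly in $u\in(0,1]$. Hence, for a sequence $\epsilon_N\to0$ independent of the game,

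$$
\frac1{G_n}\ge\frac2{Z\mu_n}\Big[\frac1{u+\epsilon_N}+u-\epsilon_N\Big]\ge\frac{4(1-\epsilon_N)}{Z\mu_n}.
$$

Making one absorbing state harder to reach therefore makes the other easier to reach, with no net gain. By Eq. (7),

$$
\tau\le[1+o(1)]\,\tau_*\quad\text{for all two-strategy games}. \tag{10}
$$

*Equality in the exponent.* Consider a fixed game with $\kappa\not\equiv1$. For $n\notin[N/3,2N/3]$, we have $G_n\le Z\mu_n\le e^{N[I(1/3)+o(1)]}$.

For $n$ in this interval, assume again that $\kappa_n\le1$. Since $\kappa$ is rational, nondecreasing and not identically one, $\kappa(1/4)<1$. The $j$th term of $L_n[\gamma]$ is at most $\mu_n\rho_j$. If $j\le N/8$, this bound improves by a factor $\kappa(1/4)^{N/8-2}$. If $N/8<j<n$, then $\rho_j$ itself is exponentially small. Thus $\tau\le e^{N(\Lambda-c)}$ for large $N$, with $c>0$ depending on the game.

If instead $\kappa\equiv1$, the two monotone ratios used to derive (8) equal the same constant. For $w<1$, the constraint $r\le F_{ij}\le1$ forces this constant to be one, and the game is the PACG. For $w=1$, the game is a positive multiple of the PACG.

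## Loss of a strategy in many-strategy games

Suppose that exactly $k\ge3$ strategies are present, and let $\tau_{\rm loss}$ be the mean time until one of them disappears. We show that, *uniformly in $k$, the payoffs and the initial state,*

$$
\tau_{\rm loss}\le\exp\{N[I(1/k)+o(1)]\}. \tag{11}
$$

The elementary estimate $f_i/f_j\le1/r$ only gives the exponent $k^{-1}\ln(1/r)$, which does not suffice. For $k=3$ and small $w$ it is about $w/3$, whereas $\Lambda\simeq w/4$. At $w=1$ it is infinite.

We may assume that all $a_{ij}>0$. Indeed, at fixed $N$, the transition probabilities from mixed states are limits of those of positive games, and Fatou's lemma passes a uniform bound on the mean time to the limit.

Fix $0<\delta<1/100$. Constants below may depend on $w$ and $\delta$. We construct a route to extinction from four ingredients.

*(i) Removing a rare strategy.* Suppose that some strategy $j$ satisfies

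$$
q_j\le\tfrac12,\qquad n_j\le2\delta N,\qquad n_j\le2\min_l n_l. \tag{12}
$$

Require that, in each of the next $n_j$ updates, a $j$ dies and another type is born. At any point of such a sequence, $x_j$ has been multiplied by some $\lambda\le1$, and every other density by a factor in $[1,3]$.

Each $f_l=\sum_hF_{lh}x_h$ has then been multiplied by a factor in $[\lambda,3]$. So $x_jf_j$ has been multiplied by at most $3\lambda$, and $\sum_{l\ne j}x_lf_l$ by at least $\lambda$. It follows that $q_j\le3/4$ throughout. The required event has probability at least

$$
\frac{n_j!}{(4N)^{n_j}}\ge e^{-2\delta N\ln(2e/\delta)}. \tag{13}
$$

*(ii) Starting near the boundary.* Suppose that a rarest strategy $i$ has $n_i<\delta N$. As long as

$$
q_i>\tfrac12,\qquad n_i<\min_{l\ne i}n_l,\qquad n_i<\delta N
$$

all hold, require that an $i$ is born and another type dies. Each such update has probability at least $1/4$, and at most $\delta N$ are needed.

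When this stops, all strategies are still present, $n_i\le\delta N+1$, and $n_i\le1+\min_{l\ne i}n_l$. If the first condition fails, $i$ satisfies (12). If the first holds but the second fails, the rarest other strategy satisfies (12). Otherwise all densities are at least $\delta$.

It remains to treat initial states with $\min_lx_l\ge\delta$. For these, $k\le1/\delta$.

*(iii) Waiting for a vulnerable strategy.* Let

$$
\Pi_{-i}=\frac{\sum_{l\ne i}x_l\Pi_l}{1-x_i},\qquad f_{-i}=r+w\Pi_{-i}
$$

be the mean payoff and fitness of the competitors of $i$. Let $0<\epsilon\le1$ be a constant, chosen in (iv) in terms of $w$ and $\delta$ only.

Measure time in units of $N$ updates. Follow the rate equation $\dot x_l=q_l-x_l$ until some rarest strategy $i$ has $f_i\le(1+\epsilon)f_{-i}$. Before that time, every rarest strategy has $x_i\le1/3$ and therefore

$$
\frac d{dt}\ln x_i=\frac{f_i}{\bar f}-1\ge\frac{1+\epsilon}{1+\epsilon/3}-1\ge\frac\epsilon2.
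$$

The smallest density thus grows exponentially. Within a time $(2/\epsilon)\ln(1/\delta)$, the solution reaches a point $z$ at which, for some $i$,

$$
\delta\le z_i=\min_lz_l\le1/k,\qquad f_i(z)\le(1+\epsilon)f_{-i}(z). \tag{14}
$$

*(iv) Driving this strategy down.* Write $y=x_i$ and $g=g(y)$. We use an exponential change of measure, as is standard for large deviations [14], with the momentum $\ln g$ of the PACG. In the *tilted process*, the birth weight of $i$ is divided by $g$ and its death weight is multiplied by $g$. Put

$$
\sigma=\frac{f_i}{g f_{-i}},\qquad B=1-y+y\sigma,\qquad D=1-y+yg.
$$

The tilted birth and death probabilities are $y\sigma/B$ and $yg/D$ for $i$. For $l\ne i$ they are $x_lf_l/(f_{-i}B)$ and $x_l/D$. The tilted rate equations are

$$
\frac{\dot y}{y}=\frac\sigma B-\frac gD,\qquad \frac{\dot x_l}{x_l}=\frac{f_l}{f_{-i}B}-\frac1D. \tag{15}
$$

We claim that, *for small enough $\epsilon$, along the solution of (15) from $z$ and as long as $y\ge\delta$, every ratio $x_l/y$ with $l\ne i$ increases, and $\sigma\le1-c$ for a constant $c>0$.*

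Suppose that these ratios have been nondecreasing up to time $t$, which is trivially true at $t=0$. Since their sum is $1/y-1$, we have $\theta=y/z_i\le1$. Moreover $x_l\ge\theta z_l\ge y$ for all $l$. Hence

$$
x=\theta z+(1-\theta)x' \tag{16}
$$

for some probability vector $x'$.

By (15), the relative densities $\xi_l=x_l/(1-y)$ of the competitors obey $\dot\xi_l=\xi_l(f_l-f_{-i})/(f_{-i}B)$. Therefore, up to time $t$,

$$
\frac d{dt}\frac{\Pi_{-i}}y=\frac{w}{yf_{-i}B}\sum_{l\ne i}\xi_l(\Pi_l-\Pi_{-i})^2+\sum_{l\ne i}\xi_l\,\frac d{dt}\frac{\Pi_l}y\ \ge0. \tag{17}
$$

The first term is the variance term of Fisher's fundamental theorem [15]. The second is nonnegative because $\Pi_l/y=\sum_ja_{lj}x_j/y$. Thus $\Pi_{-i}(x)\ge\theta\,\Pi_{-i}(z)$, however the competitors rearrange themselves. With (14), this gives

$$
(1+\epsilon)f_{-i}(x)\ge\theta f_i(z)+(1-\theta)r=r+w\theta\,\Pi_i(z).
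$$

Let $M=\max_ja_{ij}\le1$. Equation (16) gives $f_i(x)\le r+w\theta\,\Pi_i(z)+w(1-\theta)M$. Since $i$ is rarest at $z$, we have $\theta\,\Pi_i(z)\ge\theta z_iM=yM$. Also $1-\theta\le1-3y$, because $z_i\le1/3$. It follows that

$$
\frac{f_i}{(1+\epsilon)f_{-i}}\le1+\frac{w(1-3y)M}{r+wyM}\le\frac{1-2wy}{r+wy}.
$$

Equivalently,

$$
\sigma\le(1+\epsilon)\,\sigma_0(y),\qquad\sigma_0(y)=\frac{1-2wy}{1-wy}<1. \tag{18}
$$

We next check that the ratios keep increasing. All fitnesses lie in $[r,1]$ and $\xi_l\ge y$, so $f_{-i}\le yf_l+1-y$. Hence $f_l/f_{-i}\ge r/(1-wy)$, and (15) gives

$$
\frac d{dt}\ln\frac{x_l}y\ge\frac{g-1}D-\frac{\sigma-r/(1-wy)}{1-y+y\sigma}. \tag{19}
$$

The right side decreases with $\sigma$. At $\sigma=\sigma_0$ it equals

$$
w(1-2y)\Big[\frac1{r+2wy(1-y)}-\frac1{1-wy-wy^2}\Big].
$$

This is positive for $0<y\le1/3$, since the second denominator exceeds the first by $w(1-3y+y^2)$.

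By compactness of $[\delta,1/3]$, we can choose $\epsilon$ and $c$, independently of the game, with two properties on that interval. First, $(1+\epsilon)\sigma_0\le1-c$. Second, the right side of (19) remains positive at $\sigma=(1+\epsilon)\sigma_0$. All the ratios then have strictly positive derivatives at time $t$, so their monotonicity extends beyond $t$. It is also preserved under limits of times, which proves the claim.

Since $\sigma\le1$, Eq. (15) yields

$$
\frac{\dot y}y\le-\frac{(1-y)(g-1)}D\le-\frac{2w}9.
$$

The solution therefore reaches $y=\delta$ in bounded time, with all densities at least $\delta$ along the way.

*Probability of the route.* Join the deterministic paths of (iii) and (iv). The strategy $i$ and the switching time are determined by the starting point. Run the original chain for the duration of (iii), and the tilted chain for that of (iv).

Where all $x_j\ge\delta/2$, we have $|\partial_j\ln f_l|\le1/x_j\le2/\delta$. So both vector fields, and $\ln\sigma$, have Lipschitz constants independent of the game. There are $O(N)$ updates, each of size $O(1/N)$, so the martingale part of the densities has variance $O(1/N)$. Doob's inequality and Gronwall's lemma now give the usual fluid approximation [16]: with probability $1-O(N^{-1/3})$, the chain stays within $O(N^{-1/3})$ of the joined path. On this event, for large $N$, we have $\sigma\le1$ and $g\ge1$ throughout the tilted part.

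Consider a birth–death pair that changes $n_i$ by $\Delta n_i$. The ratio of its original probability to its tilted probability is

$$
\frac{BD}{1-y+y\sigma g}\,g^{\Delta n_i}=\Big[1+\frac{y(1-y)(g-1)(1-\sigma)}{1-y+y\sigma g}\Big]g^{\Delta n_i}\ \ge\ g^{\Delta n_i}. \tag{20}
$$

Taylor's formula, summed over the $O(N)$ tilted updates, gives

$$
\sum\Delta n_i\ln g(y)=N[I(\delta)-I(z_i)]+o(N)\ge-NI(1/k)-o(N).
$$

Hence the original chain follows the joined path with probability at least $e^{-NI(1/k)-o(N)}$.

At the end, $x_i=\delta+o(1)$ and all densities are at least $\delta-o(1)$. Also $q_i/(1-q_i)=\sigma gy/(1-y)\le1$, because $g\le(1-y)/y$ for $y\le1/2$. Thus (12) holds, and (i) completes the extinction.

Altogether, from any state with $k$ strategies, one is lost within $CN$ updates with probability at least

$$
p=\exp\{-N[I(1/k)+\delta\ln4+2\delta\ln(2e/\delta)+o(1)]\},
$$

where $C$ depends only on $w$ and $\delta$. The Markov property gives $\tau_{\rm loss}\le CN/p$. Since $\delta$ is arbitrarily small, Eq. (11) follows.

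## Fixation in many-strategy games

At most $N$ strategies are present initially. By (11), the mean time until at most two remain is bounded by

$$
N e^{N[I(1/3)+o(1)]}.
$$

This is exponentially smaller than $\tau_*$, because $I(1/3)<\Lambda$. At $w=1$, for example, $e^{I(1/3)}=3/2^{2/3}\approx1.89$, whereas $e^{\Lambda}=2$.

The last two strategies play a two-strategy game, to which Eq. (10) applies. A fixed game has only finitely many such subgames, so the analysis of equality carries over as well. We have proved our main result.

*Fix $0<w\le1$. Taking the supremum over all numbers of strategies, all payoff matrices with entries in $[0,1]$ for which the process is defined, and all initial states,*

$$
\sup\tau=[1+o(1)]\,\tau_*\qquad(N\to\infty). \tag{21}
$$

*The PACG started at $\lfloor N/2\rfloor$ attains this value asymptotically. For a fixed game, $\limsup N^{-1}\ln\max_{\mathbf n}\tau<\Lambda$ unless two of its strategies form the PACG or, when $w=1$, a positive multiple of it.*

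In Eq. (21), both the payoffs and the number of strategies may depend on $N$.

## Fixation in multiplayer games

The argument extends to games in which each individual meets a fixed number $m\ge1$ of partners, sampled with replacement. We set $w=1$ and allow arbitrary nonnegative payoffs:

$$
f_i=\Pi_i=\sum_{j_1,\dots,j_m}a_{i;j_1\dots j_m}\,x_{j_1}\cdots x_{j_m}.
$$

As before, we require $\bar f>0$ in mixed states. The pure game is now the two-strategy game that pays 1 when a player differs from all its partners, and 0 otherwise. For this game,

$$
g(x)=\Big(\frac{1-x}x\Big)^m,\qquad I(x)=-m[x\ln x+(1-x)\ln(1-x)].
$$

For two strategies, $f_1/(1-x)^m$ is a polynomial in $x/(1-x)$ with nonnegative coefficients, so it is nondecreasing. Likewise $f_2/x^m$ is nonincreasing. Thus (8) holds.

Here $\rho_j=\binom{N-1}j^{-m}$, $Z\to2$, and $\mu_n\sim4\binom{N-1}n^m$ in $W$. The derivation of (10), and of the matching MFT of the pure game, is unchanged. By Stirling's formula, Eq. (7) now gives

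$$
\tau_*^{(m)}=\frac{2^{mN}}{\sqrt m\,(2\pi N)^{(m-1)/2}}.
$$

For $k\ge3$, ingredients (ii) and (iii) and the identity (20) do not depend on $m$. The Lipschitz estimate becomes $|\partial_j\ln f_l|\le m/x_j$. Two other steps need adjustment.

In (iv), $\Pi_l/y^m$ is a polynomial with nonnegative coefficients in the ratios $x_j/y$. So (17) holds with $y^m$ in place of $y$, and $f_{-i}(x)\ge\theta^mf_{-i}(z)$. Equation (16) gives $x_l\le[\theta+(1-\theta)/z_i]z_l$ for every $l$. Hence

$$
\frac{f_i}{f_{-i}}\le(1+\epsilon)\Big(1+\frac{1-\theta}y\Big)^m\le(1+\epsilon)\Big(\frac{1-2y}y\Big)^m.
$$

Thus $\sigma\le(1+\epsilon)\sigma_0^m\le(1+\epsilon)\sigma_0$, which is (18). Inequality (19) holds with $r=0$, and its term $(g-1)/D$ is at least as large as for $m=1$. The claim in (iv) and the bound on its duration follow as before.

In (i), the initial odds $q_j/(1-q_j)$ need no longer be at most one. After (ii) or (iv) they are, however, at most $K=(2/\delta)^{m-1}$. During the removal they stay below $3^mK\lambda^{1-m}$, so $1-q_j\ge\lambda^{m-1}/(4^mK)$. When $s$ individuals of type $j$ remain, $\lambda\ge s/N$. The removal therefore has probability at least

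$$
K^{-n_j}\Big[\frac{n_j!}{(4N)^{n_j}}\Big]^m\ge e^{-4m\delta N\ln(2e/\delta)}.
$$

Its exponential rate again vanishes with $\delta$, so (11) holds with the new $I$. Since $I(1/3)<m\ln2$, we obtain the following.

*For fixed $m$, taking the supremum over all $(m+1)$-player games with nonnegative fitnesses for which the process is defined, with any number of strategies and any initial state,*

$$
\sup\tau=[1+o(1)]\,\frac{2^{mN}}{\sqrt m\,(2\pi N)^{(m-1)/2}}. \tag{22}
$$

## Conclusion

We have determined the asymptotically longest MFT of the well-mixed Moran process. This was done for pairwise payoffs in $[0,1]$ at every fixed $0<w\le1$, and for multiplayer games with unrestricted nonnegative fitnesses. In both cases two strategies suffice. In a larger community, the rarest strategy cannot stay fitter than its competitors indefinitely. Once it loses that advantage, it can be removed at no greater cost than in the pure two-strategy game, and it starts from a density of at most $1/3$ instead of $1/2$.

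We do not claim that the exponent in Eq. (11) is sharp, and the longest lifetime of a community of $k\ge3$ strategies remains to be found. Multiplayer games with payoffs in $[0,1]$ and $w<1$, and other update rules, are also left open.
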